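# Dynamic Regret from a Few Gradient–Vector Products: Minimax Rates on Every Unitarily Invariant Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods suit matrix problems because they process gradients by multiplying them with vectors. For nonsmooth losses, their optimal dynamic regret bounds were obtained with polynomially many such products per round, and with more of them for strongly convex losses than for convex ones. We ask how many are needed. For every unitarily invariant convex set, every budget of $K$ products per round and every function variation $V_T$, we determine the minimax dynamic regret of convex and strongly convex losses up to a factor $O(\log^{5/2}(KT))$. The rate is an explicit function of the Frobenius norms and stable ranks of the feasible matrices. The upper bound holds in all dimensions and needs no knowledge of $V_T$. The lower bound holds once the longer side of the matrices is $\Omega(T\log T)$. On a high-dimensional trace-norm ball, one product per round gives the convex rate $T^{2/3}V_T^{1/3}$, whereas the strongly convex rate $\sqrt{TV_T}$ takes $\tilde\Theta(\sqrt{T/V_T})$ products.

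## Introduction

In online convex optimization, a learner picks $X_t$ from a convex set $\mathcal K$ and then pays a convex loss $f_t(X_t)$, for $t=1,\dots,T$. Its static and dynamic regrets are

$$\mathrm{Reg}_S=\sum_{t=1}^T f_t(X_t)-\min_{X\in\mathcal K}\sum_{t=1}^T f_t(X),\qquad \mathrm{Reg}_D=\sum_{t=1}^T\Big(f_t(X_t)-\min_{X\in\mathcal K}f_t(X)\Big).$$

Bounds on the latter depend on how much the environment changes. We measure this by the function variation

$$V_T=\sum_{t=2}^T\max_{X\in\mathcal K}|f_t(X)-f_{t-1}(X)|.$$

Wan, Xue, and Zhang (2021) gave a projection-free algorithm, Multi-OCG+, for nonsmooth losses. Its dynamic regret is $\tilde O(\sqrt T+T^{2/3}V_T^{1/3})$ in the convex case and $\tilde O(1+\sqrt{TV_T})$ in the strongly convex case. An expert that restarts every $\gamma$ rounds performs $\gamma$ linear optimizations per round in the first case and $\gamma^2$ in the second. Yet in their experiment, with convex losses on the trace-norm ball, four were enough.

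On that ball, a linear optimization is itself an iteration of matrix–vector products. This suggests three questions. How many products per round do the two bounds require? Is the strongly convex bound inherently more expensive? Is the trace-norm ball special?

We answer them for a learner that may multiply each subgradient with $K$ pairs of vectors. Normalize the Lipschitz constant and the Frobenius radius of $\mathcal K$ to one. Let $\lambda\ge0$ be the modulus of strong convexity, and let $\mathrm{sr}(X)=\|X\|_F^2/\|X\|^2$ be the stable rank. With the convention $1/0=\infty$, define

$$\nu_\gamma(X)=\min\Big\{1,\frac{\max\{1,\mathrm{sr}(X)/K\}}{\gamma}\Big\},\qquad \epsilon(\gamma)=\max_{X\in\mathcal K\setminus\{0\}}\min\Big\{\|X\|_F\sqrt{\nu_\gamma(X)},\ \frac{\nu_\gamma(X)}{\lambda}\Big\}.$$

We prove that the minimax dynamic regret under $V_T\le V$ is, up to logarithms,

$$\rho(V)=\min_{\gamma\in[T]}\{T\epsilon(\gamma)+\gamma V\}.$$

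To interpret this, note that $1/\nu_\gamma(X)$ is roughly the number of gradients shaped like $X$ that can be read in $\gamma$ rounds. The inner minimum is the classical error of a first-order method after that many gradients.

The algorithm keeps the restarts and the expert layer of Multi-OCG+, and changes each expert in three ways.

- It estimates the gradient in the singular basis of its current decision, using right products below the diagonal and left products above it. This removes the dimension from the relevant variance.
- It works in the span of the vectors seen since its last restart. A telescoping argument bounds what it misses outside that span.
- It uses a Euclidean regularizer for the gradient and an entropic one for the estimation noise, so that the two costs add.

## Related Work

We review static and dynamic regret in turn.

### Static Regret

Hazan and Kale (2012) obtained $O(T^{3/4})$ regret with one linear optimization per round. This is optimal for a set known only through that oracle (Aggarwal 2026; Sinha 2026; Weibel et al. 2026). Those lower bounds do not apply here, since our set is known and access to the gradient is limited instead.

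For linear losses on the spectrahedron, Allen-Zhu and Li (2017) and Carmon et al. (2019) obtain $\tilde O(\sqrt T)$ regret with $\tilde O(T^{1/4})$ products per round. They multiply the cumulative gradient, and they assume only a spectral-norm bound, which is weaker than the Euclidean Lipschitz condition used here and by Wan, Xue, and Zhang. For one fixed nonsmooth function, $O(\varepsilon^{-2})$ linear optimizations suffice (Thekumparampil et al. 2020; Asgari and Neely 2022). On the trace-norm ball, the standard Lanczos bound turns this into $\tilde O(\varepsilon^{-5/2})$ products. Averaging our decisions needs $\tilde O(\varepsilon^{-2})$.

Isotropic unbiased gradient sketches have a Frobenius variance that grows with the dimension (see Li et al. 2026). Estimators adapted to the eigenbasis of the iterate appear in bandit PCA (Kotłowski and Neu 2019; Blanchard, Ostrovskii, and Saha 2026), where the feedback is a scalar and the regret is polynomial in the dimension. We use the spectral hypentropy of Ghai, Hazan, and Singer (2020). Removing a low-rank part before sampling is the idea of Hutch++ (Meyer et al. 2021).

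### Dynamic Regret

Besbes, Gur, and Zeevi (2015) introduced the restarting analysis. They proved that $T^{2/3}V_T^{1/3}$ and $\sqrt{TV_T}$ are the minimax rates for noisy gradients. Projection-free work after Multi-OCG+ treats smooth losses (Wan, Zhang, and Song 2023) and path-length and adaptive regret (Wang et al. 2024). These results count linear optimizations and assume that the whole gradient is available. Products have been counted for tracking the trace of a changing matrix (Dharangutte and Musco 2021). We know of no published trade-off between products, curvature and dynamic regret.

## Main Results

We state the model, give algorithms for known and unknown variation, and then give the lower bound and its consequences.

### Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants whose values may change.

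**Assumption 1** *The set $\mathcal K\subset\mathbb R^{m\times n}$, $m\le n$, is compact and convex, and $\max_{X\in\mathcal K}\|X\|_F=1$. It is invariant under $X\mapsto OXO'$ for all orthogonal $O,O'$.*

**Assumption 2** *The losses and their subgradient maps $\nabla f_t$ are fixed before the game. For all $X,Y\in\mathcal K$, we have $\|\nabla f_t(X)\|_F\le1$ and*
$$f_t(Y)\ge f_t(X)+\langle\nabla f_t(X),Y-X\rangle+\tfrac\lambda2\|Y-X\|_F^2.$$

Applying this to a pair $\pm X$ of unit norm shows that $\lambda\le1$. For Lipschitz constant $G$ and radius $D$, replace $(\lambda,V_T)$ by $(\lambda D/G,V_T/(GD))$ and multiply the regret by $GD$.

**Definition 1** *A $K$-product learner knows $\mathcal K,T,\lambda$. After playing $X_t$, it may ask for $K$ adaptively chosen products with $\nabla_t=\nabla f_t(X_t)$. A product takes vectors $(u,v)$ and returns $(\nabla_tv,\nabla_t^\top u)$.*

Since $X_t$ is known, the learner can equally multiply $H_t=\nabla_t-\lambda X_t$, which satisfies $\|H_t\|_F\le2$. Define the surrogate loss
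$$\ell_t(W)=\langle H_t,W\rangle+\tfrac\lambda2\|W\|_F^2.$$
Up to an additive constant, it equals $\langle\nabla_t,W\rangle+\frac\lambda2\|W-X_t\|_F^2$. Hence
$$f_t(X_t)-f_t(U)\le\ell_t(X_t)-\ell_t(U)\qquad\text{for all }U\in\mathcal K.\tag{1}$$

### TriSketch for a Known Function Variation

Let $k=\max\{1,\lfloor K/3\rfloor\}$, so that $K/5\le k\le K$. Each round begins with the following measurement.

**Algorithm 1** Probe

1. If $K<3$, set $L_t=0$. Otherwise draw a Gaussian $\Omega'_t\in\mathbb R^{n\times k}$, let $\Pi_t$ project onto the range of $H_t\Omega'_t$, and compute $L_t=\Pi_tH_t$.
2. Write $R_t=H_t-L_t$. Draw Gaussian $\Omega_t\in\mathbb R^{n\times k}$ and $\Xi_t\in\mathbb R^{m\times k}$.
3. Compute $Y_t=R_t\Omega_t$ and $Z_t=R_t^\top\Xi_t$.

This takes one product if $K<3$, and at most $3k\le K$ otherwise.

An expert keeps subspaces $\mathcal U_t\subset\mathbb R^m$ and $\mathcal V_t\subset\mathbb R^n$, with orthogonal projectors $P_t$ and $Q_t$. We will check that its decision satisfies $W_t=P_tW_tQ_t$. Choose orthonormal bases $(u_i)$ and $(v_j)$ of the two subspaces in which $W_t=\sum_i\sigma_i(W_t)u_iv_i^\top$. The *triangular estimator* is
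$$\hat R_t=\frac1k\sum_{i\ge j}\big(u_i^\top Y_t\Omega_t^\top v_j\big)u_iv_j^\top+\frac1k\sum_{i<j}\big(u_i^\top\Xi_tZ_t^\top v_j\big)u_iv_j^\top.\tag{2}$$

For a restarting period $\gamma$, set
$$d=2K\gamma,\qquad p=\min\{m,d\},\qquad h=\max_{X\in\mathcal K}\sum_{i\le p}\sigma_i(X),\qquad\Lambda=\ln(3d),$$
$$\alpha=\min\{\sqrt\gamma,1/\lambda\},\qquad\beta=\frac hp,\qquad\Psi(W)=\sum_i\int_0^{\sigma_i(W)}\operatorname{arsinh}(z/\beta)\,dz.$$
The expert runs in one of two modes.

- If $h\le\sqrt d\,\epsilon(\gamma)$, it is in *triangular mode*. It uses $\hat H_t=L_t+\hat R_t$ and the regularizer $\phi(W)=\frac\alpha2\|W\|_F^2+\Psi(W)/\eta$. Here $\eta=k/(C_*\Lambda^{3/2}\sqrt d)$, and $C_*\ge1$ is the absolute constant fixed in Lemma 2.
- Otherwise it is in *plain mode*. It uses $\hat H_t=L_t+\Xi_tZ_t^\top/k$ and $\phi(W)=\frac\lambda2\|W\|_F^2$. This happens only when $\lambda>0$ and $m<d$.

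**Algorithm 2** TriSketch($\gamma$), round $t$

1. If $\gamma$ divides $t-1$, restart with $F_t=\phi$, $\mathcal U_t=\{0\}$ and $\mathcal V_t=\{0\}$.
2. Output $W_t=\operatorname{argmin}_{W\in\mathcal K}F_t(W)$, and receive the results of Probe.
3. Set $F_{t+1}=F_t+\hat\ell_t$, where $\hat\ell_t(W)=\langle\hat H_t,W\rangle+\frac\lambda2\|W\|_F^2$.
4. Obtain $\mathcal U_{t+1}$ by adding the ranges of $L_t$ and $Y_t$. Obtain $\mathcal V_{t+1}$ by adding those of $L_t^\top$ and $Z_t$.

**Theorem 1** *Under Assumptions 1 and 2, for any $\gamma\in[T]$, playing $X_t=W_t$ gives*
$$\mathbb E\,\mathrm{Reg}_D\le C\ln^{5/2}(2KT)\,T\epsilon(\gamma)+2\gamma V_T.$$

### Multi-TriSketch for Unknown Function Variations

We run one expert for each $\gamma\in\mathcal H=\{1,2,4,\dots\}\cap[T]$. All experts and the meta-algorithm share a single call to Probe. As in van Erven and Koolen (2016) and Zhang et al. (2022), the meta-algorithm has a second-order error term that strong convexity cancels. Let $\tau=\max\{T^{-1/2},\lambda\}/8$ and $w_1^\gamma=1/|\mathcal H|$.

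**Algorithm 3** Multi-TriSketch, round $t$

1. Play $X_t=\sum_\gamma w_t^\gamma W_t^\gamma/\sum_\gamma w_t^\gamma$. Run Probe and pass its results to all experts.
2. Let $\omega$ be the first column of $\Omega_t$. Recover $\nabla_t\omega=R_t\omega+L_t\omega+\lambda X_t\omega$.
3. With $D_t^\gamma=X_t-W_t^\gamma$, set $w_{t+1}^\gamma=w_t^\gamma\exp\big(\tau\langle\nabla_t\omega,D_t^\gamma\omega\rangle-3\tau^2\|D_t^\gamma\|_F^2\big)$.

**Theorem 2** *Under Assumptions 1 and 2, Algorithm 3 is a $K$-product learner with*
$$\mathbb E\,\mathrm{Reg}_D\le C\ln^{5/2}(2KT)\,\rho(V_T),\qquad\mathbb E\,\mathrm{Reg}_S\le C\ln^{5/2}(2KT)\,T\epsilon(T).$$

**Remark** The decisions are stored in factored form. An expert computes a singular value decomposition of size at most $2K\gamma$ and then solves a convex problem in the singular values. On the trace-norm ball, that problem is a search for one multiplier. For $K=1$, the remaining arithmetic is $O((m+n)T+T^3)$ per round. We claim no saving in arithmetic over projections when $m$ is smaller than $KT$.

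### The Lower Bound and Its Consequences

**Theorem 3** *There are absolute constants $c,C_0>0$ with the following property. Let $\mathcal K$ satisfy Assumption 1, and let $n\ge C_0T\ln(2T)$, $0\le\lambda\le1/4$ and $0\le V\le T$. For every randomized $K$-product learner, there are losses satisfying Assumption 2 with $V_T\le V$ and*
$$\mathbb E\,\mathrm{Reg}_D\ge c\,\rho(V).$$
*This remains true if the learner sees $f_t(X_t)$ and may spend each product on any one of $\nabla_1,\dots,\nabla_t$.*

The case $V=0$ shows that the static bound in Theorem 2 is also tight up to the logarithm.

**Corollary 1** *Let $\mathcal K$ be the unit ball of the Schatten $q$-norm, $1\le q<2$, and let $a=1/q-1/2$. If $m\ge KT$ and $V\le T$, then*
$$\rho(V)\asymp\min\Big\{\sqrt T+T^{2/3}V^{1/3},\ \frac1\lambda+\sqrt{\frac{TV}\lambda}\Big\}+\frac{T}{(KT)^a}+T\Big(\frac V{KT}\Big)^{a/(1+a)}.$$
*For the trace-norm ball, the last two terms are $\sqrt{T/K}+T^{2/3}(V/K)^{1/3}$.*

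**Corollary 2** *Let $\lambda=0$ and $r=\max_{X\in\mathcal K}\|X\|_*$. Then $\epsilon(\gamma)\le\gamma^{-1/2}\max\{1,r/\sqrt K\}$, with equality whenever $\gamma\ge m/K$.*

**Remark** These results answer the three questions, up to logarithms.

- On the trace-norm ball, the convex bound of Multi-OCG+ needs one product per round.
- The last two terms of Corollary 1 do not depend on $\lambda$. With $K=O(1)$, strong convexity therefore gives no improvement. For constant $\lambda$ and $V\ge1/T$, the rate $\sqrt{TV}$ is attainable on the trace-norm ball exactly when $K\gtrsim\sqrt{T/V}$.
- On a general set, the convex rate is retained at all time scales exactly when $K\gtrsim r^2$. A bounded number of products thus suffices precisely for sets whose trace-norm radius is comparable to their Frobenius radius.

## Theoretical Analysis

Besides standard Gaussian concentration, we use three published facts.

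**(F1)** For a fixed matrix $M$ and a Gaussian $\Omega$ with $k$ columns,
$$\Pr\big(\|M\Omega\|>\|M\|_F+(\sqrt k+z)\|M\|\big)\le e^{-z^2/2}\qquad(z\ge0).$$
See Halko, Martinsson, and Tropp (2011), Propositions 10.1 and 10.3.

**(F2)** Let $H\in\mathbb R^{m\times n}$, $j\ge2$, $o\ge4$ and $j+o\le m$. Let $\Pi$ project onto the range of $H\Omega$, where $\Omega$ is Gaussian with $j+o$ columns. Except with probability $6e^{-o}$,
$$\|(I-\Pi)H\|\le\big(1+17\sqrt{1+j/o}\big)\sigma_{j+1}(H)+\frac{8\sqrt{j+o}}{o+1}\|H\|_F.$$
See Corollary 10.9 of the same paper.

**(F3)** For an even, differentiable convex function $\psi$, the function $\sum_i\psi(\sigma_i(W))$ is convex and differentiable. Its gradient applies $\psi'$ to the singular values, and its conjugate is $\sum_i\psi^*(\sigma_i(\cdot))$ (Lewis 1995).

Averaging a diagonal matrix over sign changes and permutations gives two consequences of Assumption 1. First, if $X\in\mathcal K$ and $\sigma_i(X')\le\sigma_i(X)$ for all $i$, then $X'\in\mathcal K$. Second, $\mathcal K$ contains a matrix of rank $p$ whose nonzero singular values all equal $h/p$. In particular, $h\le\sqrt p$.

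### Proof of Theorem 1

We first relate the parameters to $\epsilon=\epsilon(\gamma)$.

**Lemma 1**

*(a) The function $\epsilon(\gamma)$ is nonincreasing, $\gamma\epsilon(\gamma)$ is nondecreasing, $\epsilon(1)=1$, and $\alpha\le\gamma\epsilon$.*

*(b) The best rank-$p$ approximation $U'$ of any $U\in\mathcal K$ lies in $\mathcal K$, and $\|U-U'\|_F\le\epsilon$.*

*(c) In plain mode, $\lambda>0$ and $(1+m/K)/\lambda\le4\gamma\epsilon$.*

*Proof.* (a) The monotonicity claims follow from those of $\nu_\gamma$ and $\gamma\nu_\gamma$. For the others, take $\|X\|_F=1$ and use $\nu_1=1$, $\nu_\gamma\ge1/\gamma$ and $\lambda\le1$.

(b) If $U\ne U'$, then $p=d$. Cap the singular values of $U$ at $\sigma_d(U)$. The resulting $X\in\mathcal K$ has $\mathrm{sr}(X)\ge d$, so $\nu_\gamma(X)=1$. Hence $\epsilon\ge\|X\|_F\ge\|U-U'\|_F$.

(c) The matrix with $p$ singular values $h/p$ has $\nu_\gamma\ge p/d$. Thus $\epsilon\ge\min\{h/\sqrt d,\ p/(\lambda d)\}$. In plain mode this forces
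$$p/(\lambda d)\le\epsilon<h/\sqrt d\le1.$$
Therefore $\lambda>0$, $p=m<d$ and $m/(\lambda K)\le2\gamma\epsilon$. This proves the claim if $m\ge K$. If $m<K$, then $\epsilon<\sqrt{m/d}<\gamma^{-1/2}$, and (a) gives $1/\lambda=\alpha\le\gamma\epsilon$. ∎

Fix one period and number its rounds $1,\dots,\gamma'$, where $\gamma'\le\gamma$. Index $\gamma'+1$ refers to the state before the restart. Each $H_t$ may depend on the randomness of earlier rounds. Let $\mathbb E_t$ condition on that randomness and on $\Omega'_t$.

Consider triangular mode. The subspaces have dimension at most $2k\gamma\le d$, and the linear part of $F_t$ is unchanged by $W\mapsto P_tWQ_t$. This map increases no singular value, so it preserves $\mathcal K$ and does not increase $F_t$. Since the minimizer is unique,
$$W_t=P_tW_tQ_t,\qquad\operatorname{rank}W_t\le p,\qquad\|W_t\|_*\le h.$$
Define the noise $E_t=\hat R_t-P_tR_tQ_t$ and the bias $J_t=R_t-P_tR_tQ_t$. Write $E_{ij}=u_i^\top E_tv_j$.

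**Lemma 2** *In triangular mode, with $C_*$ large enough, the following hold.*

*(a) $\mathbb E_tE_t=0$. For nonnegative weights $b_j$ determined by earlier rounds,*
$$\mathbb E_t\sum_{i,j}b_{\min(i,j)}E_{ij}^2\le\frac{16}k\sum_{j\le p}b_j.$$

*(b) $\Pr(\eta\|E_t\|>1)\le10d^{-2}$.*

*(c) For every fixed matrix $U$, $\ \mathbb E\sum_t|\langle J_t,U\rangle|\le C\|U\|_*\sqrt{\gamma\Lambda/k}$.*

*Proof.* (a) Both $Y_t\Omega_t^\top/k$ and $\Xi_tZ_t^\top/k$ have mean $R_t$. For a Gaussian vector $\omega$,
$$\operatorname{Var}(\langle x,\omega\rangle\langle y,\omega\rangle)=\|x\|^2\|y\|^2+\langle x,y\rangle^2\le2\|x\|^2\|y\|^2.$$
So $\mathbb E_tE_{ij}^2\le2\|R_t^\top u_i\|^2/k$ for $i\ge j$, and $\mathbb E_tE_{ij}^2\le2\|R_tv_j\|^2/k$ for $i<j$. In each case, summing over the larger index gives at most $2\|R_t\|_F^2/k\le8/k$. The smaller index is at most $p$.

(b) We first claim that
$$\sqrt k\,\|R_t\|\le C\sqrt\Lambda\quad\text{except with probability }6d^{-2}.\tag{3}$$
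If $k\le8\Lambda$, this follows from $\|R_t\|\le2$. If $k>8\Lambda$ and $k>m$, then $R_t=0$ almost surely. Otherwise apply (F2) with $j=\lfloor k/2\rfloor$ and $o=k-j$, using $\sigma_{j+1}(H_t)\le2/\sqrt{j+1}$.

Now apply (F1) four times with $z=2\sqrt\Lambda$, and note that $\Lambda\le d$. Except with total probability $10d^{-2}$, we have (3) together with
$$\|Y_t\|,\|Z_t\|\le C\sqrt\Lambda,\qquad\|Q_t\Omega_t\|,\|P_t\Xi_t\|\le4\sqrt d.$$

Taking a triangular part of a matrix of size at most $d$ multiplies its spectral norm by at most $1+\lceil\log_2d\rceil$. Indeed, repeated halving splits the strict triangle into $\lceil\log_2d\rceil$ layers, each made of submatrices with disjoint rows and columns. Therefore
$$\|E_t\|\le\|R_t\|+\frac{C\Lambda}k\big(\|Y_t\|\|Q_t\Omega_t\|+\|Z_t\|\|P_t\Xi_t\|\big)\le\frac{C_*\Lambda^{3/2}\sqrt d}k=\frac1\eta.$$

(c) It suffices to treat $U=xy^\top$ with unit vectors $x,y$. Since $J_t=(I-P_t)R_t+P_tR_t(I-Q_t)$,
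$$|x^\top J_ty|\le\|R_t^\top(I-P_t)x\|+\|R_t(I-Q_t)y\|.$$
A Gaussian vector in $\mathbb R^k$ has expected norm at least $\sqrt k/2$. Also $Y_t=P_{t+1}Y_t$. Hence
$$\frac{\sqrt k}2\|R_t^\top(I-P_t)x\|\le\mathbb E_t\|Y_t^\top(I-P_t)x\|\le\mathbb E_t\big[\|Y_t\|\,\|(P_{t+1}-P_t)x\|\big].$$
The subspaces are nested, so $\sum_t\|(P_{t+1}-P_t)x\|^2\le1$. By (F1), (3) and $\|R_t\|\le2$,
$$\mathbb E\|Y_t\|^2\le C\big(1+k\,\mathbb E\|R_t\|^2\big)\le C\Lambda.$$
Cauchy–Schwarz now gives $\mathbb E\sum_t\|R_t^\top(I-P_t)x\|\le C\sqrt{\gamma\Lambda/k}$. The other term is handled in the same way with $Z_t$ and $Q_t$. ∎

The weights in Lemma 2(a) are the ones that the regularizer produces. Let $\mathcal B_\Psi$ denote its Bregman divergence.

**Lemma 3** *If $\eta\|E_t\|\le1$, then for every $W$,*
$$\langle E_t,W_t-W\rangle-\frac1\eta\mathcal B_\Psi(W,W_t)\le\eta\sum_{i,j}\big(\beta+\sigma_{\min(i,j)}(W_t)\big)E_{ij}^2.$$

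*Proof.* Let $\mathcal D(M)=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. By (F3),
$$\Psi^*(M)=\beta\sum_i(\cosh\sigma_i(M)-1)=\tfrac\beta2\big(\operatorname{tr}e^{\mathcal D(M)}-m-n\big).$$
Put $\Theta=\nabla\Psi(W_t)$. The supremum over $W$ of $\eta$ times the left side of the claim is
$$\Psi^*(\Theta-\eta E_t)-\Psi^*(\Theta)+\eta\langle E_t,W_t\rangle.\tag{4}$$
The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\operatorname{tr}e^{\mathcal D(\Theta-\eta E_t)}\le\operatorname{tr}\Big[e^{\mathcal D(\Theta)}\big(I-\eta\mathcal D(E_t)+\eta^2\mathcal D(E_t)^2\big)\Big].$$
The upper right block of $\beta e^{\mathcal D(\Theta)}$ is $W_t$, so the linear term cancels in (4). The diagonal blocks multiply $u_i$ and $v_i$ by $b_i=\sqrt{\beta^2+\sigma_i(W_t)^2}$, where $\sigma_i=0$ beyond the rank. Thus (4) is at most $\eta^2\sum_{i,j}\frac{b_i+b_j}2E_{ij}^2$, which implies the claim. ∎

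**Lemma 4** *In either mode, for every fixed $U\in\mathcal K$,*
$$\mathbb E\sum_{t=1}^{\gamma'}\big(\ell_t(W_t)-\ell_t(U)\big)\le C\Lambda^{5/2}\gamma\epsilon.$$

*Proof.* Since $F_1(W_1)=0$, telescoping shows that every $U'\in\mathcal K$ satisfies
$$\sum_t\big(\hat\ell_t(W_t)-\hat\ell_t(U')\big)\le\phi(U')+\sum_t\big(F_{t+1}(W_t)-F_{t+1}(W_{t+1})\big).\tag{5}$$

*Triangular mode.* Let $\delta_t=W_t-W_{t+1}$ and $\mu_t=\alpha+\lambda(t-1)$. By optimality of $W_t$ for $F_t$ and convexity of $\hat\ell_t$, the $t$-th summand on the right of (5) is at most
$$\langle\hat H_t+\lambda W_t,\delta_t\rangle-\frac{\mu_t}2\|\delta_t\|_F^2-\frac1\eta\mathcal B_\Psi(W_{t+1},W_t).\tag{6}$$
We have $\|\hat H_t-E_t+\lambda W_t\|_F\le\|L_t\|_F+\|R_t\|_F+1\le2\sqrt2+1\le4$. So (6) is at most $8/\mu_t+S_t$, where
$$S_t=\langle E_t,\delta_t\rangle-\mathcal B_\Psi(W_{t+1},W_t)/\eta.$$
Since $\alpha\ge1\ge\lambda$,
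$$\sum_t1/\mu_t\le\min\{\gamma/\alpha,\ (1+\ln\gamma)/\lambda\}\le\alpha\Lambda.$$

When $\eta\|E_t\|\le1$, we bound $S_t$ by Lemma 3, whose first $p$ weights sum to at most $2h$. Otherwise we use $S_t\le2h\|E_t\|_F$. Lemma 2(a) with unit weights gives $\mathbb E\|E_t\|_F^2\le16p/k$. By Lemma 2(a), Lemma 2(b) and Cauchy–Schwarz,
$$\mathbb ES_t\le\frac{32\eta h}k+2h\sqrt{\frac{16p}k\cdot\frac{10}{d^2}}\le\frac{Ch}{\sqrt d}.$$

Take $U'$ from Lemma 1(b). Then $\ell_t(U')\le\ell_t(U)+2\epsilon$, $\|U'\|_*\le h$, and $\Psi(U')\le h\operatorname{arsinh}(p)\le h\Lambda$. To pass from $\hat\ell_t$ to $\ell_t$, note that
$$H_t-\hat H_t=J_t-E_t,\qquad\mathbb E_tE_t=0,\qquad\langle J_t,W_t\rangle=0.$$
Lemma 2(c) bounds the remaining term $\sum_t\langle J_t,U'\rangle$. Altogether, the expected regret is at most
$$C\Big(\alpha\Lambda+\frac{h\Lambda}\eta+\frac{\gamma h}{\sqrt d}+h\sqrt{\frac{\gamma\Lambda}k}+\gamma\epsilon\Big)\le C\Lambda^{5/2}\Big(\alpha+\frac{\gamma h}{\sqrt d}+\gamma\epsilon\Big),$$
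where we used $k\ge d/(10\gamma)$. Lemma 1(a) and $h\le\sqrt d\,\epsilon$ finish this case.

*Plain mode.* Here $\mathbb E_t\hat H_t=H_t$ and $\mathbb E_t\|\hat H_t-H_t\|_F^2=(m+1)\|R_t\|_F^2/k$. Bound (6) holds with $\mu_t=\lambda t$ and without its last term. By (5) with $U'=U$, the expected regret is at most
$$\frac\lambda2+\sum_t\frac{\mathbb E\|\hat H_t+\lambda W_t\|_F^2}{2\lambda t}\le\frac{C\Lambda(1+m/K)}\lambda.$$
Lemma 1(c) finishes the proof. ∎

The last step is the restarting argument of Besbes, Gur, and Zeevi (2015). In each period, let $U$ minimize the first loss of that period. Then $f_t(U)-\min_{\mathcal K}f_t$ is at most twice the variation within the period. These gaps sum to at most $2\gamma V_T$ over the game. There are at most $2T/\gamma$ periods, so (1) and Lemma 4 prove Theorem 1. ∎

### Proof of Theorem 2

Condition on the rounds before $t$, and let $r_t^\gamma=\langle\nabla_t,D_t^\gamma\rangle$. Let $M$ be the symmetric part of $\tau\nabla_t^\top D_t^\gamma$. Then $\operatorname{tr}M=\tau r_t^\gamma$ and $\|M\|_F\le\tau\|D_t^\gamma\|_F\le1/4$. Consequently,
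$$\mathbb Ee^{\omega^\top M\omega}=\det(I-2M)^{-1/2}\le\exp\big(\operatorname{tr}M+2\|M\|_F^2\big).$$
Use $|r_t^\gamma|\le\|D_t^\gamma\|_F$ and the inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$. The conditional mean of $w_{t+1}^\gamma$ is then at most $w_t^\gamma(1+\tau r_t^\gamma)$.

By the choice of $X_t$, we have $\sum_\gamma w_t^\gamma r_t^\gamma=0$. So $\sum_\gamma w_t^\gamma$ is a supermartingale starting at one. Jensen's inequality gives $\mathbb E\ln w_{T+1}^\gamma\le0$, that is,
$$\mathbb E\sum_tr_t^\gamma\le\frac{\ln|\mathcal H|}\tau+3\tau\,\mathbb E\sum_t\|D_t^\gamma\|_F^2.$$

Now $\ell_t(X_t)-\ell_t(W_t^\gamma)=r_t^\gamma-\frac\lambda2\|D_t^\gamma\|_F^2$. If $\lambda\ge T^{-1/2}$, then $3\tau\le\lambda/2$ and the quadratic terms have a nonpositive sum. Otherwise their sum is at most $12\tau T=\frac32\sqrt T$. By Lemma 1(a),
$$\mathbb E\sum_t\big(\ell_t(X_t)-\ell_t(W_t^\gamma)\big)\le C\ln(2T)\min\{\sqrt T,1/\lambda\}\le C\ln(2T)\,T\epsilon(\gamma).$$

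Lemma 4 did not require $X_t=W_t$. Therefore Algorithm 3 satisfies the bound of Theorem 1 for every $\gamma\in\mathcal H$. For any $\gamma^*\in[T]$, some $\gamma\in\mathcal H$ lies in $(\gamma^*/2,\gamma^*]$, and then $\epsilon(\gamma)\le2\epsilon(\gamma^*)$. This gives the dynamic bound. For the static bound, take $\gamma^*=T$ and use the same comparator in every period. ∎

### Proof of Theorem 3

Following Nemirovski and Yudin (1983), we use a maximum of many linear functions. We give each of them roughly the spectrum of the matrix that attains $\epsilon(\gamma)$.

**Choice of the period.** Let $\gamma$ be the smallest element of $[T]$ with $T\epsilon(\gamma)\le\gamma V$, or $\gamma=T$ if there is none. Then
$$\rho(V)\le4T\epsilon(\gamma).\tag{7}$$
If there is no such element, or if $\gamma=1$, evaluate the definition of $\rho$ at $\gamma$; in the latter case use $V\le T$ and $\epsilon(1)=1$. Otherwise evaluate it at $\gamma-1$ and use $\epsilon(\gamma-1)\le2\epsilon(\gamma)$.

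Divide the rounds into $B=\lfloor T/\gamma\rfloor$ consecutive blocks, each of length at least $\gamma$. Note that $T\le2\gamma B$.

**The losses.** Let $X^\circ$ attain $\epsilon(\gamma)$, and put $s=\mathrm{sr}(X^\circ)$ and $\nu=\nu_\gamma(X^\circ)$. Let $S$ be the $m\times m$ diagonal matrix with entries $\sigma_i(X^\circ)/\|X^\circ\|_F$. Thus $\|S\|_F=1$ and $\|S\|^2=1/s$. Set
$$N=\Big\lceil\frac{2^{16}}\nu\Big\rceil,\quad x=\min\Big\{\|X^\circ\|_F,\frac1{8\lambda\sqrt N}\Big\},\quad\Delta=\frac x{32\sqrt N},\quad\mu=\frac1{64\sqrt N}.$$
Then $c\,\epsilon(\gamma)\le\Delta\le\epsilon(\gamma)/2$ and $BN\le2^{17}T$.

For $b\in[B]$ and $i\in[N]$, draw independent Gaussian matrices $G_{b,i}\in\mathbb R^{m\times n}$, and let
$$A_{b,i}=\frac{SG_{b,i}}{3\sqrt n},\qquad\bar A_b=\frac1N\sum_iA_{b,i}.$$
In every round of block $b$, the loss is
$$f^{(b)}(X)=\max_{b',i}\big\{\langle A_{b',i},X\rangle-2\Delta\mathbf 1[b'\ne b]\big\}+\mu\|X\|_F+\tfrac\lambda2\|X\|_F^2.$$
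Its subgradient is $A_{b',i}+\mu X/\|X\|_F+\lambda X$ for the first maximizing pair, with $0/0=0$. The variation is at most $2\Delta(B-1)$, which is at most $V$ by the choice of $\gamma$.

Let $\mathcal E$ be the event that the following hold for all $b,b',i$:

1. $1/4\le\|A_{b,i}\|_F\le1/2$ and $\sqrt N\|\bar A_b\|_F\le1/2$.
2. $\|N^{-1/2}\sum_jG_{b,j}\|\le3\sqrt n$.
3. $\big|\sum_{j:(b,j)\ne(b',i)}\langle A_{b',i},A_{b,j}\rangle\big|\le1/32$.

The norms in item 1 have second moment $1/9$ and are $1/(3\sqrt n)$-Lipschitz functions of a Gaussian matrix. So each bound fails with probability at most $2e^{-cn}$. The same holds in item 2 by (F1). Given $A_{b',i}$ satisfying item 1, the sum in item 3 is centered Gaussian with variance at most $N/(36n)$. There are $O(T^2)$ conditions and $N=O(T)$, so $\Pr(\mathcal E)\ge3/4$ for $C_0$ large enough. On $\mathcal E$, Assumption 2 holds.

**The comparator.** Let $U_b=-x\sqrt N\bar A_b$. On $\mathcal E$, item 2 gives $\sigma_i(U_b)\le x\sigma_i(S)\le\sigma_i(X^\circ)$, so $U_b\in\mathcal K$. By items 1 and 3, every term in the maximum is at most $-\Delta$ at $U_b$, and $\|U_b\|_F\le x/2$. Therefore
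$$f^{(b)}(U_b)\le-\Delta+\frac{\mu x}2+\frac{\lambda x^2}8\le-\frac\Delta4.\tag{8}$$

**The learner.** Let $M_b$ be the sum of the decisions in block $b$. Put $g_b=|\langle\bar A_b,M_b\rangle|/\|M_b\|_F$, with $g_b=0$ if $M_b=0$. Since $f^{(b)}(X)\ge\langle\bar A_b,X\rangle+\mu\|X\|_F$, the learner's total loss in block $b$ is nonnegative whenever $g_b\le\mu$.

**Lemma 5** $\ \mathbb E\sum_bg_b^2\le2B/(N^2\nu)$.

*Proof.* Fix the learner's random seed, and regard all the $G_{b,i}$ as one Gaussian vector $\mathbf G$. For each sequence $\iota\in([B]\times[N])^T$, consider a simulated game in which the value and subgradient of round $t$ are computed from the pair $\iota_t$, whether or not it attains the maximum. Extend the learner arbitrarily to transcripts that cannot occur. The real game always coincides with one of these simulations.

Fix $\iota$. All feedback is then determined by adaptively chosen linear measurements of $\mathbf G$. There are at most $T(K(m+n)+1)\le3KnT$ of them. Each involves a single $G_{b,i}$, and at most $T$ of these matrices are involved in total. At the end, append the $B$ measurements $\langle\bar A_b,M_b\rangle$.

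Orthonormalize the measurement vectors in order, obtaining $e_1,e_2,\dots$, with $e_j=0$ for a redundant measurement. Before the appended measurements, each $e_j$ still involves a single $G_{b,i}$. Given the earlier measurements, $e_j$ is determined and $\xi_j=\langle\mathbf G,e_j\rangle$ is $N(0,\|e_j\|^2)$.

Let $\mathcal A$ be the linear map $\mathbf G\mapsto(\bar A_b)_b$. Its squared operator norm is $\kappa=1/(9nNs)$. Define
$$y=\sum_j\xi_j\mathcal Ae_j,\qquad\Gamma=\sum_j(\mathcal Ae_j)(\mathcal Ae_j)^\top\preceq\kappa I.$$
The appended measurement vectors lie in the span of the $e_j$, so $\langle\bar A_b,M_b\rangle=\langle y_b,M_b\rangle$. Hence $\sum_bg_b^2\le\|y\|^2$.

Restricted to one $G_{b,i}$, the map $\mathcal A$ has squared operator norm $1/(9nN^2s)$ and squared Hilbert–Schmidt norm $1/(9N^2)$. Counting either the measurements or the matrices involved gives
$$\operatorname{tr}\Gamma\le\theta:=\frac T{3N^2}\min\{1,K/s\}+B\kappa.$$

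We now use the method of mixtures, as in Abbasi-Yadkori, Pál, and Szepesvári (2011). For every fixed $z$, we have $\mathbb E\exp(\langle z,y\rangle-z^\top\Gamma z/2)=1$. Integrating over $z\sim N(0,I/\kappa)$ yields
$$\mathbb E\Big[\det(I+\Gamma/\kappa)^{-1/2}\exp\big(\tfrac12y^\top(\kappa I+\Gamma)^{-1}y\big)\Big]=1.$$
The determinant is at most $e^{\theta/\kappa}$, and $\kappa I+\Gamma\preceq2\kappa I$. Thus $\mathbb Ee^{\|y\|^2/(4\kappa)}\le e^{\theta/(2\kappa)}$. Summing over the $(BN)^T$ simulations and applying Jensen's inequality,
$$\mathbb E\max_\iota\|y\|^2\le2\theta+4\kappa T\ln(BN)\le\frac T{N^2}\min\{1,K/s\}.$$
The last step uses $1/s\le\min\{1,K/s\}$ and $n\ge N(2+4\ln(BN))$, which holds for $C_0$ large enough. Finally, $T\le2\gamma B$ and $\gamma\min\{1,K/s\}\le1/\nu$. ∎

By Lemma 5, the expected number of blocks with $g_b>\mu$ is at most $2^{13}B/(N\nu)\le B/8$. Markov's inequality shows that, with probability at least $1/2$, the event $\mathcal E$ holds and at least $B/2$ blocks have $g_b\le\mu$. By (8), each of those blocks contributes at least $\gamma\Delta/4$ to the dynamic regret. No round contributes a negative amount, so
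$$\mathbb E[\mathrm{Reg}_D\mathbf 1_{\mathcal E}]\ge T\Delta/32.$$
Some fixed $\mathbf G\in\mathcal E$ therefore has expected regret at least $T\Delta/32$ over the learner's randomness. Together with (7), this proves the theorem. ∎

### Proofs of Corollaries 1 and 2

On the Schatten ball, $\|X\|_F^2\le\|X\|^{2-q}$, which rearranges to $\|X\|_F\le\mathrm{sr}(X)^{-a}$. If $\mathrm{sr}(X)\le K$, then $\nu_\gamma(X)=1/\gamma$. If $\mathrm{sr}(X)>K$, then $\|X\|_F\sqrt{\nu_\gamma(X)}\le(K\gamma)^{-a}$, because $a\le1/2$. Matrices of ranks $1$ and $K\gamma$ with equal nonzero singular values attain the two bounds. Hence
$$\epsilon(\gamma)=\max\big\{\min\{\gamma^{-1/2},(\lambda\gamma)^{-1}\},\ (K\gamma)^{-a}\big\}.$$

For a maximum of two nonincreasing functions, $\rho$ lies between the larger and the sum of the two separate minima. The upper bound follows by taking the larger minimizer. Corollary 1 now follows from $V\le T$ and the elementary estimate
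$$\min_{\gamma\in[T]}\{A\gamma^{-b}+\gamma V\}\asymp AT^{-b}+V+A^{1/(1+b)}V^{b/(1+b)}\qquad(A>0,\ 0<b\le1).$$

For Corollary 2, observe that
$$\|X\|_F\sqrt{\gamma\nu_\gamma(X)}\le\max\big\{\|X\|_F,\ \|X\|_F\sqrt{\mathrm{sr}(X)/K}\big\},$$
with equality when $\gamma\ge m/K$. Moreover, $\|X\|_F\sqrt{\mathrm{sr}(X)}=\|X\|_F^2/\|X\|\le\|X\|_*\le r$. Equality holds for the matrix in $\mathcal K$ whose $m$ singular values all equal $r/m$. ∎

## Conclusion

We determined, up to a factor $O(\log^{5/2}(KT))$, how static and dynamic regret depend on the number of gradient–vector products on every unitarily invariant set. For convex losses, the squared ratio of the trace-norm radius to the Frobenius radius is the number of products that replaces the full gradient. Exploiting strong convexity costs more, and on the trace-norm ball it takes $\tilde\Theta(\sqrt{T/V_T})$ products per round. Our lower bound charges for products with individual subgradients. It does not cover a model in which a sum of past subgradients can be multiplied at unit cost.

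## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NIPS*.

Aggarwal, V. 2026. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

Allen-Zhu, Z.; and Li, Y. 2017. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In *ICML*.

Asgari, K.; and Neely, M. J. 2022. Projection-free non-smooth convex programming. arXiv:2208.05127.

Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research* 63(5): 1227–1244.

Blanchard, M.; Ostrovskii, D.; and Saha, A. 2026. Bandit PCA with minimax optimal regret. arXiv:2607.10936.

Carmon, Y.; Duchi, J. C.; Sidford, A.; and Tian, K. 2019. A rank-1 sketch for matrix multiplicative weights. In *COLT*.

Dharangutte, P.; and Musco, C. 2021. Dynamic trace estimation. In *NeurIPS*.

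Ghai, U.; Hazan, E.; and Singer, Y. 2020. Exponentiated gradient meets gradient descent. In *ALT*.

Halko, N.; Martinsson, P.-G.; and Tropp, J. A. 2011. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53(2): 217–288.

Hazan, E.; and Kale, S. 2012. Projection-free online learning. In *ICML*.

Kotłowski, W.; and Neu, G. 2019. Bandit principal component analysis. In *COLT*.

Lewis, A. S. 1995. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis* 2: 173–183.

Li, Z.; Ren, T.; Zhang, Z.; Chen, X.; and Peng, Y. 2026. Optimal low-rank stochastic gradient estimation for LLM training. arXiv:2603.20632.

Meyer, R. A.; Musco, C.; Musco, C.; and Woodruff, D. P. 2021. Hutch++: Optimal stochastic trace estimation. In *SOSA*.

Nemirovski, A. S.; and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

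Sinha, M. 2026. Lower bounds for linear-oracle online learning. arXiv:2609.38375.

Thekumparampil, K. K.; Jain, P.; Netrapalli, P.; and Oh, S. 2020. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. In *NeurIPS*.

van Erven, T.; and Koolen, W. M. 2016. MetaGrad: Multiple learning rates in online learning. In *NIPS*.

Wan, Y.; Xue, B.; and Zhang, L. 2021. Projection-free online learning in dynamic environments. In *AAAI*.

Wan, Y.; Zhang, L.; and Song, M. 2023. Improved dynamic regret for online Frank-Wolfe. In *COLT*.

Wang, Y.; et al. 2024. Non-stationary projection-free online learning with dynamic and adaptive regret guarantees. In *AAAI*.

Weibel, J.; Gaillard, P.; Koolen, W. M.; and Taylor, A. 2026. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

Zhang, L.; Wang, G.; Yi, J.; and Yang, T. 2022. A simple yet universal strategy for online convex optimization. In *ICML*.
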